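# The Accuracy of Reformulation-Convexification Relaxations for Nonconvex Quadratic Programs as a Function of the Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxations that the Reformulation-Linearization Technique (RLT) produces, from products of up to $r$ constraints, for a quadratic program with $n$ bounded variables and $m$ linear constraints. We prove that their gap, relative to the range of the objective, is $O(n\min\{n,\ln(2+m/n)\}/r)$ with an absolute constant. With polynomially many constraints, degree $O(n\ln n/\varepsilon)$ therefore gives relative accuracy $\varepsilon$. The same bound controls the distance to the convex envelope. A refinement replaces $n$ by the rank of the objective, or by its number of negative eigenvalues if convexity constraints are included in the products. For the linear relaxations, the worst-case degree needed for accuracy $\varepsilon$ is of order exactly $n\min\{n,\ln(2+m/n)\}/\varepsilon$, provided that $n$ is large, $\varepsilon$ is small and $m\ge 4n\ln^2(n/\varepsilon)$.

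**Key words:** Quadratic programming, reformulation-linearization technique, convex envelope, Handelman hierarchy, error bounds, optimal design.

## 1. Introduction

We are concerned with lower bounds for the problem

$$\text{QP}:\quad \text{Minimize } f(x)=c^tx+x^tQx\quad\text{subject to } Ax\le b,\ \ l\le x\le u,$$

where $x\in\mathbb R^n$, $A$ has $m$ rows, $Q$ is symmetric, and the bounds $l,u$ are finite. The feasible region $K$ is assumed to be nonempty. It is described by $M=m+2n$ inequalities.

Sherali and Tuncbilek (1995) relax QP by linearizing all pairwise products of these inequalities. Their principal structural result (Proposition 4, complemented by Propositions 1 and 2) is that the resulting bound is unaffected by affine transformations and by implied constraints. They also add convex constraints, and show by an example that products of higher degree can recover the convex envelope of $f$. They give no estimate of the error. Their invariance result suggests that there should be an estimate free of coordinates, condition numbers and coefficient sizes.

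Products of higher degree go back to Sherali and Adams (1990) and Sherali and Tuncbilek (1992), and the bounds converge by the theorem of Handelman (1988). Powers and Reznick (2001) gave degree bounds that depend on the coefficients of a suitable representation of the objective. Errors of order $1/r$ at degree $r$ were obtained for the simplex by de Klerk, Laurent and Parrilo (2006), and for the hypercube by de Klerk and Laurent (2010). For general regions, the closest results known to us are two recent ones. The bounds of Heijmans-Kuryatnikova, Vera and Zuluaga (2026) give the rate $r^{-1/2}$ on polytopes, with constants that depend on the constraints. Zeiss, Koßmann, Schwonnek and Plávala (2026) prove the rate $r^{-1/2}$ for a closely related hierarchy for separately affine objectives, with constants that depend on the convex bodies. At degree two, Qiu and Yıldırım (2023) characterize exactness, and Anstreicher (2009) studies the semidefinite strengthening. For 0-1 problems, degree proportional to $n$ can be necessary (Schoenebeck, 2008).

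In this paper we prove an affinely invariant error bound of order $n\min\{n,\ln(2+m/n)\}/r$ for every instance of QP. The dependence on the dimension is thus nearly linear when $m$ is polynomial in $n$, and no symmetry of $K$ is needed. We also prove that the dependence on all three parameters is optimal when $n$ is large, $r$ is large enough for the bound to be informative, and $m/n$ is at least of order $\ln^2 r$.

Section 2 defines the relaxations and states the results, and Section 3 gives an example. Section 4 proves the upper bounds. Sections 5 and 6 prove the lower bound, and Section 7 concludes.

## 2. Reformulation via Products of Higher Degree (RLT($r$))

Write the constraints as $s_i(x)\ge0$, $i=1,\dots,M$. Assigning a new variable to each monomial of degree at most $r$ amounts to choosing a linear functional $L$ on the polynomials of degree at most $r$. For $r\ge2$, define

$$\text{RLT}(r):\quad\text{Minimize } L(f)\quad\text{subject to } L(1)=1,\quad L(s_{i_1}\cdots s_{i_j})\ge0\ \ \text{for all } j\le r \text{ and all } i_1,\dots,i_j .$$

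The first-level relaxation of Sherali and Tuncbilek (1995) is RLT(2). The convexified relaxation RLT$^+(r)$ has the additional constraints

$$L(h^2s_{i_1}\cdots s_{i_j})\ge0\quad\text{for all affine } h \text{ and all } j\le r-2 .$$

For $j=0$ these say that $L(xx^t)\succeq L(x)L(x)^t$, which implies the convex constraints used in that paper, in both the original and the eigenvector coordinates.

Let $v[\cdot]$ denote optimal values. Let $\check f$ be the convex envelope of $f$ over $K$, and let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $K$. Put

$$\omega=\tfrac14\max_{x,y\in K}|(x-y)^tQ(x-y)|,\qquad \Phi(k,M)=k\min\{k,\ln(eM/k)\},$$

with $\Phi(0,M)=0$. The function $\Phi$ is nondecreasing in $k\le M$. Since $\frac14(x-y)^tQ(x-y)=\frac12(f(x)+f(y))-f(\frac{x+y}2)$, we have $\omega\le f_{\max}-f_{\min}$.

**THEOREM 1.** *Let $Q$ have rank $\rho$ and $\nu$ negative eigenvalues, and let $r\ge2$.*

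*(a) Every feasible solution of RLT($r$) satisfies*
$$L(f)\ge\check f(L(x))-\frac{2880\,\omega\,\Phi(\rho,M)}{r-1}.$$

*(b) Every feasible solution of RLT$^+(r)$ satisfies*
$$L(f)\ge\check f(L(x))-\frac{360\,\omega\,\Phi(\nu,M)}{r-1}.$$

*In particular, the subtracted terms bound the gaps of the two relaxations.*

**THEOREM 2.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. If $n\ge C_0$, $r\ge n$ and $m\ge C_0n\ln r$, then some instance of QP with $n$ variables, $m$ constraints and a nonconstant concave objective has*

$$\frac{v[\mathrm{QP}]-v[\mathrm{RLT}(r)]}{f_{\max}-f_{\min}}\ \ge\ c_0\min\Big\{1,\ \frac nr\min\Big\{n,\ \ln\frac m{n\ln r}\Big\}\Big\}.$$

*This remains true if the constraint $L(xx^t)\succeq L(x)L(x)^t$ is added to RLT($r$).*

Let $r^*(n,m,\varepsilon)$ be the least $r\ge2$ such that $v[\mathrm{QP}]-v[\mathrm{RLT}(r)]\le\varepsilon(f_{\max}-f_{\min})$ for all instances of size $(n,m)$.

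**COROLLARY.** *Put $\Psi=n\min\{n,\ln(2+m/n)\}$. There are absolute constants $c_1,C_1>0$ such that $r^*\le C_1\Psi/\varepsilon$ for all $n$, $m$ and $0<\varepsilon\le1$, and $r^*\ge c_1\Psi/\varepsilon$ whenever $n\ge C_1$, $\varepsilon\le c_1$ and $m\ge4n\ln^2(n/\varepsilon)$.*

## 3. An Illustrative Example

Let $K=[-1,1]^n$ and $f=x_1^2$. For $x\in K$, consider a random variable equal to $\pm1$ with probabilities $(1\pm x_1)/2$. The second moment of the average of $r$ independent copies is

$$\sum_{j=0}^r\binom rj\Big(\frac{1+x_1}2\Big)^j\Big(\frac{1-x_1}2\Big)^{r-j}\Big(\frac{2j}r-1\Big)^2=x_1^2+\frac{1-x_1^2}r .$$

The left side is a nonnegative combination of products of constraints. Applying $L$ gives $v[\mathrm{RLT}(r)]\ge-1/(r-1)$.

Suppose instead that all constraints are treated alike, through a random vector equal to $\pm ne_i$ with probability $(1\pm x_i)/(2n)$. Its mean is $x$, but its first coordinate has second moment $n$. The same calculation then gives only $-n/(r-1)$.

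Thus an unbiased estimator of $x$ whose probabilities are multiples of the constraints yields an error bound, and the quality of the bound depends on the weights given to the constraints. We shall choose these weights optimally, as a function of $Q$ and of the point $L(x)$.

## 4. Upper Bounds on the Relaxation Gap

Call an affine function *valid* if it is nonnegative on $K$. We begin with the elementary extension of the invariance property to all degrees.

**PROPOSITION 1.** *Let $L$ be feasible for RLT($r$).*

*(i) $L$ is nonnegative on all products of at most $r$ valid functions, and vanishes on polynomials that vanish on $K$. Hence RLT($r$), and likewise RLT$^+(r)$, is unchanged by implied constraints, by restriction to the affine hull of $K$, and by nonsingular affine transformations.*

*(ii) Let $p$ be a product of $t\le r-2$ valid functions. If $L(p)>0$, then $q\mapsto L(pq)/L(p)$ is feasible for RLT($r-t$). If $L(p)=0$, then $L(pq)=0$ whenever $\deg q\le r-t$.*

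*Proof.* By Farkas' lemma, a valid function is a nonnegative combination of $1,s_1,\dots,s_M$. This gives the first claim of (i) and the first claim of (ii).

As $K$ is bounded, the polynomials of degree at most $j$ are spanned by products $q=h_1\cdots h_j$ of affine functions with $0\le h_i\le1$ on $K$. If an affine $h$ vanishes on $K$, then $\pm h$ are valid, so $L(hq)=0$ for $\deg q\le r-1$. This completes (i). Finally, $1-q=\sum_i(1-h_i)h_1\cdots h_{i-1}$, so $0\le L(pq)\le L(p)$ for $j\le r-t$. This completes (ii). ■

We may therefore assume that $K$ is full-dimensional. Restriction to the affine hull does not increase $\rho$ or $\nu$, and constraints that become identically zero can be replaced by the constant 1. The case of a single point is trivial.

We may also assume that $L(x)$ is interior to $K$. Otherwise, mix $L$ with evaluation at an interior point, let the weight of the latter tend to zero, and use the lower semicontinuity of $\check f$. After a translation and a scaling of the constraints,

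$$L(x)=0,\qquad s_i(x)=1+a_i^tx .$$

Define

$$\Lambda=\Big\{\lambda\ge0:\sum_i\lambda_i=1,\ \sum_i\lambda_ia_i=0\Big\},\qquad F(\lambda)=\sum_i\lambda_ia_ia_i^t .$$

Because $K$ is bounded, $\Lambda$ contains a strictly positive vector $\lambda^\circ$, and $F(\lambda^\circ)\succ0$.

### 4.1. Comparison with a Convex Combination of Feasible Points

The next proof combines the sampling identity of Section 3 with conditioning. The identity underlies Bernstein approximation, as used by de Klerk and Laurent (2010). Conditioning is the standard device in finite de Finetti theorems and in the rounding of hierarchies (König and Renner, 2005; Barak, Raghavendra and Steurer, 2011; Zeiss et al., 2026).

**PROPOSITION 2.** *Let $\lambda\in\Lambda$ have $F=F(\lambda)\succ0$, and let $0\le t\le r-2$. There are points $x_\alpha\in K$ and convex weights $\pi_\alpha$ with $\sum\pi_\alpha x_\alpha=0$ such that $S=L(xx^t)-\sum\pi_\alpha x_\alpha x_\alpha^t$ satisfies*

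$$-\frac{F^{-1}}{r-t-1}\preceq S\preceq\frac{F^{-1}}{t+1}.\tag{1}$$

*If $L$ is feasible for RLT$^+(r)$, then also $S\succeq0$.*

*Proof.* Put $\ell_i=\lambda_is_i$ and $z_i=F^{-1}a_i$. Then $\sum\ell_i(x)=1$ and $\sum\ell_i(x)z_i=x$. Define

$$V(x)=\sum_i\ell_i(x)z_iz_i^t-xx^t=\frac12\sum_{i,j}\ell_i(x)\ell_j(x)(z_i-z_j)(z_i-z_j)^t .$$

Thus $V(0)=F^{-1}$, and $V(x)+xx^t$ is affine in $x$.

For $\alpha\in\{1,\dots,M\}^j$, let $\ell_\alpha=\ell_{\alpha_1}\cdots\ell_{\alpha_j}$, and let $z_\alpha$ be the average of $z_{\alpha_1},\dots,z_{\alpha_j}$. The formula for the covariance of a sample mean gives, for $j\ge1$,

$$\sum_\alpha\ell_\alpha(x)(z_\alpha-y)(z_\alpha-y)^t=(x-y)(x-y)^t+V(x)/j .\tag{2}$$

This holds for $x\in K$ and all $y$, and hence identically in $x$ and $y$.

Let $L'$ be feasible for RLT($j$), $j\ge2$, and put $x'=L'(x)$ and $S'=L'(xx^t)-x'x'^t$. Applying $L'$ to (2) with $y=x'$ gives $0\preceq S'+(V(x')-S')/j$, that is,

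$$S'\succeq-V(x')/(j-1).\tag{3}$$

Now let $\alpha$ have length $t$, and put $\pi_\alpha=L(\ell_\alpha)$. By Proposition 1, indices with $\pi_\alpha=0$ may be discarded, and for the others $L_\alpha=L(\ell_\alpha\,\cdot)/\pi_\alpha$ is feasible for RLT($r-t$). Let $x_\alpha=L_\alpha(x)\in K$ and $S_\alpha=L_\alpha(xx^t)-x_\alpha x_\alpha^t$. Since $\sum\ell_\alpha=1$, we have

$$\sum\pi_\alpha=1,\qquad \sum\pi_\alpha x_\alpha=0,\qquad S=\sum\pi_\alpha S_\alpha .$$

Moreover, $\sum\pi_\alpha V(x_\alpha)=V(0)-\sum\pi_\alpha x_\alpha x_\alpha^t\preceq F^{-1}$. Averaging (3) gives the left inequality in (1). Under RLT$^+(r)$, each $S_\alpha$ is positive semidefinite, and hence so is $S$.

For $t\ge1$, identity (2) with $y=x$ gives

$$S\preceq\sum_\alpha\pi_\alpha L_\alpha\big((x-z_\alpha)(x-z_\alpha)^t\big)=\frac{L(V)}t=\frac{F^{-1}-L(xx^t)}t\preceq\frac{F^{-1}-S}t .$$

This is the right inequality in (1). For $t=0$ we have $F^{-1}-S=L(V)\succeq0$, by the second expression for $V$. ■

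### 4.2. Selection of the Weights

We need the following estimate of Carl and Pajor (1988) and Gluskin (1989). We include a short proof.

**PROPOSITION 3.** *Let $h_1,\dots,h_M$ lie in the unit ball of $\mathbb R^j$, where $1\le j\le M$. There is a vector $\xi$ with $|h_i^t\xi|\le1$ for all $i$ and*

$$\|\xi\|^2\ge\max\Big\{1,\frac j{15\ln(eM/j)}\Big\}.$$

*Proof.* A unit vector gives the first bound. For the second, let $g$ be standard Gaussian and put $\tau^2=2\ln(eM/j)$. The inequality of Šidák (1967) states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence

$$\Pr(|h_i^tg|\le\tau\ \text{for all } i)\ge\Big(1-\frac j{eM}\Big)^M\ge(1-1/e)^j>e^{-j/2}.$$

The Chernoff bound $\Pr(\|g\|^2\le\theta j)\le(\theta e^{1-\theta})^{j/2}$ is at most $e^{-j/2}$ for $\theta=e^{-2}$. So some $g$ lies in all the slabs and has $\|g\|^2>j/e^2$. Take $\xi=g/\tau$. ■

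Let $B(\lambda)$ be the sum of the absolute values of the eigenvalues of $F(\lambda)^{-1/2}QF(\lambda)^{-1/2}$. Let $B_-(\lambda)$ be the same sum over the negative eigenvalues only.

Minimizing these quantities is a problem of optimal experimental design, and (4) below is an optimality condition of the type studied by Kiefer (1974). Nemirovski, Roos and Terlaky (1999) obtained a logarithmic dependence on the number of constraints for the semidefinite relaxation over centrally symmetric regions. In our setting, the multiplier of the equation $\sum\lambda_ia_i=0$ supplies a center about which a symmetric argument can be made.

**PROPOSITION 4.** *There is $\lambda\in\Lambda$ with $F(\lambda)\succ0$ and $B(\lambda)\le1440\,\omega\,\Phi(\rho,M)$. There is also $\lambda\in\Lambda$ with $F(\lambda)\succ0$ and $B_-(\lambda)\le360\,\omega\,\Phi(\nu,M)$.*

*Proof.* On the compact convex set $\Lambda^\circ=\frac12(\lambda^\circ+\Lambda)\subseteq\Lambda$, the matrix $F$ is positive definite. Let $\lambda$ minimize $B(\cdot)$ over $\Lambda^\circ$. Write $B=B(\lambda)$, and assume that $B>0$. Change variables linearly so that $F(\lambda)=I$ and $Q$ is diagonal. Let $P$ be the diagonal matrix with entries $|Q_{jj}|$.

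Since $-P\preceq Q\preceq P$, we have $B(\lambda')\le\operatorname{tr}(PF(\lambda')^{-1})$ on $\Lambda^\circ$, with equality at $\lambda$. Hence $\lambda$ also minimizes this differentiable function. The first-order condition is

$$\sum_i\lambda'_i\,a_i^tPa_i\le\operatorname{tr}P=B\qquad\text{for all }\lambda'\in\Lambda^\circ .$$

As the terms are nonnegative, the left side is at most $2B$ for all $\lambda'\in\Lambda$. By linear programming duality, there is a vector $y$ such that

$$a_i^tPa_i\le2B(1+a_i^ty)\le2B\,s_i(y/2)^2\qquad\text{for all } i.\tag{4}$$

In particular $y\in K$, so $s_i(y/2)\ge\frac12$. By (4), the vectors

$$h_i=\frac{P^{1/2}a_i}{\sqrt{2B}\,s_i(y/2)}$$

have norm at most one. If $|h_i^t\xi|\le1$ for all $i$, then $w=P^{1/2}\xi/\sqrt{2B}$ satisfies $y/2\pm w\in K$. Therefore $|w^tQw|\le\omega$.

Consider the diagonal entries of $Q$ of one fixed sign, with absolute values $\mu_1\ge\dots\ge\mu_k>0$. If $\xi$ is supported on the coordinates of the first $j$ of them, then $|w^tQw|\ge\mu_j^2\|\xi\|^2/(2B)$. Applying Proposition 3 to the projections of the $h_i$ on these coordinates gives

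$$\mu_j^2\le2B\omega\min\Big\{1,\frac{15\ln(eM/j)}j\Big\}.$$

By the Cauchy–Schwarz inequality and comparison with integrals,

$$\Big(\sum_{j\le k}\sqrt{\frac{\ln(eM/j)}j}\Big)^2\le2\sqrt k\int_0^k\frac{\ln(eM/s)}{\sqrt s}\,ds\le12k\ln(eM/k).$$

Consequently,

$$(\mu_1+\dots+\mu_k)^2\le360\,B\,\omega\,\Phi(k,M).\tag{5}$$

Adding the contributions of the two signs gives $B^2\le1440\,B\,\omega\,\Phi(\rho,M)$, which is the first claim.

For the second claim, minimize $B_-$ instead, and let $P$ have diagonal entries $\max\{0,-Q_{jj}\}$. Since $P\succeq0$ and $P\succeq-Q$, we have $B_-(\lambda')\le\operatorname{tr}(PF(\lambda')^{-1})$, with equality at the minimizer. The argument is then unchanged, and (5) for the $\nu$ negative entries gives the claim. ■

*Proof of Theorem 1.* In the notation of Proposition 2,

$$L(f)=\sum\pi_\alpha f(x_\alpha)+\operatorname{tr}(QS)\ge\check f(0)+\operatorname{tr}(QS).$$

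For (a), take $t=\lfloor r/2\rfloor-1$. Then (1) gives $\operatorname{tr}(QS)\ge-2B(\lambda)/(r-1)$. For (b), take $t=r-2$. Then $0\preceq S\preceq F^{-1}/(r-1)$, so $\operatorname{tr}(QS)\ge-B_-(\lambda)/(r-1)$. Proposition 4 completes the proof. ■

**REMARK 1.** Partitioning the box does not change $M$. Theorem 1 therefore applies at every node of the branch-and-bound method of Sherali and Tuncbilek (1995) at which the full relaxation is solved. On a node of diameter $\delta$, one has $\omega\le\|Q\|\delta^2/4$. Part (b) parallels the algorithm of Vavasis (1992), in which the number of negative eigenvalues also governs the effort.

## 5. A Functional That Is Positive on Products of Affine Functions

For a polynomial $p$ on a Euclidean space, let $p_j$ be its homogeneous part of degree $j$. Let $g$ be a standard Gaussian vector, and write $(\gamma)_j=\gamma(\gamma+1)\cdots(\gamma+j-1)$. For $D>0$ and $s\ge0$, define

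$$\mathcal M_{D,s}(p)=\sum_{j\ge0}\frac{(s/2)^j}{(D/2)_j}\,\mathbb E\,p_{2j}(g).\tag{6}$$

When $D$ is the dimension of the space, this is the mean of $p$ over the sphere of radius $\sqrt s$. Other values of $D$ give the classical analytic continuation of spherical means (see Stein, 1976). We have

$$\mathcal M_{D,s}(1)=1,\qquad\mathcal M_{D,s}(x)=0,\qquad\mathcal M_{D,s}(xx^t)=(s/D)I .$$

We shall take $D$ much smaller than the dimension, so that $\mathcal M_{D,s}(\|x\|^2)$ is large.

Throughout this section $d$ is a positive integer, and $a_1,a_2,\dots$ is an arbitrary finite family of vectors. We put

$$p(x)=\prod_i(1+a_i^tx),\qquad\bar a=\sum_ia_i,\qquad\Gamma=\sum_ia_ia_i^t,\qquad G(z)=\sum_j\mathbb E\,p_{2j}(g)\,z^j .$$

We first work under the conditions

$$\|a_i\|\le1,\qquad\operatorname{tr}\Gamma\le d^2,\qquad\Gamma\preceq dI,\qquad\|\bar a\|\le d .\tag{7}$$

The last two are removed in Proposition 7.

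### 5.1. A Cumulant Estimate

We use the tree formula for Gaussian cumulants. For polynomials $W_1,\dots,W_v$, their joint cumulant is

$$\operatorname{cum}(W_1(g),\dots,W_v(g))=\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}\mathbb E\Big[\prod_{\{i,j\}\in\mathcal T}(\nabla_i\cdot\nabla_j)\prod_{i=1}^vW_i(g_i)\Big]\,dw .\tag{8}$$

Here $\mathcal T$ ranges over the trees on $\{1,\dots,v\}$, with one variable $w$ for each edge. The vectors $g_i$ are jointly Gaussian, and each is standard. They satisfy $\mathbb E\,g_ig_j^t=X_{ij}I$, where $X_{ij}$ is the least value of $w$ on the path from $i$ to $j$.

Formula (8) is the connected part of the forest formula of Brydges and Kennedy (1987), in the form of Abdesselam and Rivasseau (1995, Theorem III.1), applied to $\mathbb E\prod W_i(g_i)$ as a polynomial in the $X_{ij}$. Its use for logarithmic interactions follows the loop vertex expansion of Rivasseau (2007).

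**PROPOSITION 5.** *Assume (7), and write $\ln G(z)=\sum_{j\ge1}\kappa_jz^j$ near zero. Then $|\kappa_j|\le d(16d)^j$ for $1\le j\le d$.*

*Proof.* Put $U_j(x)=\frac{(-1)^{j-1}}j\sum_i(a_i^tx)^j$. As formal series in $t$, we have $p(tg)=\exp\sum_jt^jU_j(g)$. Therefore

$$\ln G(t^2)=\sum_{v\ge1}\frac1{v!}\sum_{j_1,\dots,j_v\ge1}t^{j_1+\dots+j_v}\operatorname{cum}(U_{j_1}(g),\dots,U_{j_v}(g)).\tag{9}$$

Define

$$Y(x)=\max\Big\{\max_i|a_i^tx|,\ (x^t\Gamma x/d)^{1/2}\Big\}.$$

We have $\sum_i\mathbb E(a_i^tg)^{2d}\le d^2(2d-1)!!\le d^2d^d$. The quantity $\mathbb E(g^t\Gamma g/d)^d$ is convex in the eigenvalues of $\Gamma/d$, which lie in $[0,1]$ and have sum at most $d$. It is therefore at most $\mathbb E(\chi_d^2)^d=d(d+2)\cdots(3d-2)\le(2d)^d$. Since $d^2+2^d\le4^d$, we obtain

$$\mathbb E\,Y(g)^{2d}\le y^{2d},\qquad\text{where } y=2\sqrt d .\tag{10}$$

Measure a multilinear form by its supremum over unit vectors. For $1\le q\le j$,

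$$\|\nabla^qU_j(x)\|\le d\,\frac{(j-1)!}{(j-q)!}\,Y(x)^{j-q}.\tag{11}$$

To see this, we must bound $|\sum_i(a_i^tx)^{j-q}(a_i^th_1)\cdots(a_i^th_q)|$ by $dY(x)^{j-q}$ for unit vectors $h_1,\dots,h_q$. For $q\ge2$, use $\sum_i|a_i^th_1||a_i^th_2|\le d$. For $q=1<j$, use $\sum_i|a_i^tx||a_i^th_1|\le dY(x)$. For $q=j=1$, use $\|\bar a\|\le d$.

A contraction of multilinear forms along a tree is bounded by the product of their norms, as one sees by removing leaves successively. Suppose that $v\ge2$ and $j_1+\dots+j_v\le2d$. By (10), (11) and Hölder's inequality, a tree with degrees $q_1,\dots,q_v$ contributes to (8) at most

$$\prod_id\,\frac{(j_i-1)!}{(j_i-q_i)!}\,y^{j_i-q_i}$$

in absolute value. It contributes zero if some $j_i<q_i$.

Set $t=1/(4\sqrt d)$, so that $ty=\frac12$. Then

$$\sum_{j\ge q}\frac{(j-1)!}{(j-q)!}\,y^{j-q}t^j=(q-1)!\Big(\frac t{1-ty}\Big)^q=(q-1)!\,(4d)^{-q/2}.$$

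There are $(v-2)!/\prod(q_i-1)!$ trees with given degrees, and there are $\binom{2v-3}{v-1}\le\frac124^{v-1}$ degree sequences, each with sum $2v-2$. So for a given $v\ge2$, the terms of (9) of degree at most $2d$ have absolute sum at most

$$\frac{(v-2)!}{v!}\cdot\frac{4^{v-1}}2\cdot\frac{d^v}{(4d)^{v-1}}=\frac d{2v(v-1)} .$$

These bounds sum to $d/2$.

For $v=1$ only even $j$ contribute, and then $|U_j|\le dY^j/j$. These terms total at most $d\sum_{j\text{ even}}2^{-j}/j\le d/6$. Hence $\sum_{j\le d}|\kappa_j|(16d)^{-j}\le d$. ■

### 5.2. Positivity

**PROPOSITION 6.** *Assume (7), $D\ge d$ and $0\le s\le2^{-12}$. Then $\mathcal M_{D,s}(p)>0$.*

*Proof.* Put $R=128d^2$, and write $e^{Rz}G(z)=\sum_jb_jz^j$, so that $b_0=1$.

*Step 1. The coefficients $b_0,\dots,b_d$ are positive.* Logarithmic differentiation gives

$$jb_j=Rb_{j-1}+\sum_{i=1}^ji\kappa_ib_{j-i}.$$

We prove by induction that $b_j\ge Rb_{j-1}/(2j)$ for $1\le j\le d$. The inductive hypothesis gives $0<b_{j-i}\le(64d)^{1-i}b_{j-1}$. By Proposition 5, the sum above is then at most

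$$16d^2b_{j-1}\sum_{i\ge1}i\,4^{1-i}<Rb_{j-1}/2$$

in absolute value. This proves the claim.

*Step 2. A bound for all coefficients.* For complex vectors $w$, the inequality $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$ gives

$$|p(w)|\le\exp\big(\operatorname{Re}\bar a^tw+\tfrac12w^*\Gamma w\big).\tag{12}$$

Since $G(z)=\mathbb E\,p(\sqrt z\,g)$, the Cauchy–Schwarz inequality shows that on the circle $|z|=1/(128d)$,

$$|G(z)|\le e^{|z|\|\bar a\|^2}\det(I-2|z|\Gamma)^{-1/4}\le e^{2|z|d^2}\le e^d .$$

Cauchy's estimate now gives $|b_j|\le e^{2d}(128d)^j$ for all $j$.

*Step 3. Summation.* Put $\varphi_\gamma(X)=\sum_{i\ge0}(-X)^i/(i!\,(\gamma)_i)$. Comparison of coefficients gives

$$\varphi_\gamma=\varphi_{\gamma+1}-\frac{X\varphi_{\gamma+2}}{\gamma(\gamma+1)},\qquad\varphi_\gamma'=-\frac{\varphi_{\gamma+1}}\gamma .$$

Let $0\le X\le\gamma^2/4$. Since $\varphi_{\gamma+j}(X)\to1$ as $j\to\infty$, downward induction in the first identity gives $0<\varphi_{\gamma+1}\le2\varphi_\gamma$. The second identity then yields

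$$e^{-2X/\gamma}\le\varphi_\gamma(X)\le1\qquad(0\le X\le\gamma^2/4).\tag{13}$$

Substitute $G=e^{-Rz}\sum b_jz^j$ into (6). The resulting double series converges absolutely by Step 2, and

$$\mathcal M_{D,s}(p)=\sum_{j\ge0}b_j\,\frac{(s/2)^j}{(D/2)_j}\,\varphi_{D/2+j}(Rs/2).$$

Here $Rs/2\le d^2/64$, so (13) applies to every term. The term $j=0$ is at least $e^{-d/16}$. The terms with $1\le j\le d$ are nonnegative. Since $(s/2)^j/(D/2)_j\le(s/d)^j$, the remaining terms have absolute sum at most $e^{2d}\sum_{j>d}32^{-j}<e^{-d}$. The total is therefore positive. ■

**PROPOSITION 7.** *In any dimension, if $\|a_i\|\le1$ for all $i$ and $\sum_i\|a_i\|^2\le d^2$, then $\mathcal M_{3d,\,2^{-16}}(p)\ge0$.*

*Proof.* We use a slicing identity. Let $\mathcal U$ be a subspace of dimension $k$, where $0<k<D$. Let $z\in\mathcal U$ have uniformly distributed direction and, independently, let $\|z\|^2/s$ have the Beta$(k/2,(D-k)/2)$ distribution. Then

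$$\mathcal M_{D,s}(p)=\mathbb E_z\,\mathcal M_{D-k,\,s-\|z\|^2}\big(p(z+\cdot)|_{\mathcal U^\perp}\big).\tag{14}$$

It suffices to check (14) for a product of homogeneous polynomials on $\mathcal U$ and on $\mathcal U^\perp$. If either degree is odd, both sides vanish. For degrees $2i$ and $2j$, the identity follows from (6) and the formula

$$\mathbb E\,\theta^i(1-\theta)^j=\frac{(k/2)_i\,((D-k)/2)_j}{(D/2)_{i+j}}$$

for the Beta variable $\theta$.

Rescale $x$ so that $\|a_i\|\le\frac14$, $\operatorname{tr}\Gamma\le d^2/16$ and $s=2^{-12}$. We slice twice, omitting a step if its subspace is zero.

First let $\mathcal U$ be spanned by the eigenvectors of $\Gamma$ with eigenvalues above $d/16$. Its dimension is at most $d$. For $z\in\mathcal U$ with $\|z\|\le1$, the restriction in (14) is a positive multiple of the product associated with the vectors

$$a_i'=\frac{\Pi a_i}{1+a_i^tz},$$

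where $\Pi$ is the projection onto $\mathcal U^\perp$. The denominators are at least $\frac34$. Hence $\|a_i'\|\le\frac13$, $\operatorname{tr}\Gamma'\le d^2/9$ and $\Gamma'\preceq(d/9)I$.

For each such $z$, slice again along the line spanned by $\sum a_i'$, at a point $z'$ with $\|z'\|\le1$. The new vectors are $a_i''=\Pi'a_i'/(1+a_i'^tz')$, where $\Pi'$ projects orthogonally to that line. They satisfy $\|a_i''\|\le\frac12$, $\operatorname{tr}\Gamma''\le d^2/4$ and $\Gamma''\preceq(d/4)I$. Since $\sum\Pi'a_i'=0$,

$$\Big\|\sum_ia_i''\Big\|=\Big\|\sum_i(a_i'^tz')\,a_i''\Big\|\le\sqrt{\|\Gamma'\|\,\|\Gamma''\|}\le d/6 .$$

Thus (7) holds, and the remaining dimension parameter is at least $3d-d-1\ge d$. By Proposition 6, the integrand obtained from the two applications of (14) is positive. ■

## 6. Instances with a Large Relaxation Gap

We now build a polytope from many small blocks that share one budget constraint. Describing a high-dimensional convex quadratic constraint through low-dimensional ones is an idea of Ben-Tal and Nemirovski (2001). Here it keeps the number of constraints small, while the shared budget makes the degrees required by the individual blocks add up.

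Fix an integer $d\ge2^{28}$, and put $k=2^{25}d$ and $H=d^2/2$.

### 6.1. A Single Block

A block has variables $(x,y)\in\mathbb R^k\times\mathbb R$. Its constraints will be chosen among the tangent planes of the paraboloid $y\ge\|x\|^2$, namely

$$\sigma_a(x,y)=y+2a^tx+\|a\|^2\ge0,\qquad a\in\mathbb R^k .$$

For a polynomial $q(x,y)$, let $\alpha(q)=\mathcal M_{3d,\,2^{-16}}(q(\cdot,1))$. Let $\beta(q)$ be the mean of $q(\cdot,25)$ over the unit ball of $\mathbb R^k$.

**PROPOSITION 8.** *Every finite product $p$ of functions $\sigma_a$ satisfies $\beta(p)>0$ and $\alpha(p)\ge-e^{-H}\beta(p)$.*

*Proof.* Divide each factor by its value at $(0,1)$. It becomes

$$1+a_i^tx+\theta_i(y-1),\qquad 0<\theta_i\le1,\quad\|a_i\|^2=4\theta_i(1-\theta_i)\le\min\{1,4\theta_i\}.$$

Put $\bar a=\sum a_i$ and $\tau=\sum\|a_i\|^2$.

For $|w|\le2$ we have $e^w\le1+w+\frac54w^2$. Taking $w=a_i^tx+\|a_i\|^2$ with $\|x\|\le1$ gives

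$$e^w\le1+a_i^tx+6\|a_i\|^2\le1+a_i^tx+24\theta_i .$$

Hence $p(x,25)\ge\exp(\bar a^tx+\tau)$ on the unit ball. The unit ball contains a ball of radius $\frac14$ on which $\bar a^tx\ge\|\bar a\|/2$. Therefore

$$\beta(p)\ge4^{-k}\exp(\|\bar a\|/2+\tau)>0.\tag{15}$$

If $\tau\le d^2$, then $\alpha(p)\ge0$ by Proposition 7. Suppose that $\tau>d^2$. By (12), on the complex ball of radius $\frac12$ we have

$$|p(w,1)|\le Z:=\exp(\|\bar a\|/2+\tau/8).$$

By Cauchy's estimate, the homogeneous part of $p(\cdot,1)$ of degree $2j$ is at most $4^jZ$ in absolute value on the real unit sphere. Its Gaussian mean is thus at most $8^j(k/2)_jZ$ in absolute value. Using $(3d/2)_j\ge j!$ in (6), we obtain

$$|\alpha(p)|\le Z\sum_j\frac{(k/2)_j}{j!}\,2^{-14j}=Z(1-2^{-14})^{-k/2}\le2^kZ .$$

Together with (15), this gives $|\alpha(p)|\le8^ke^{-7\tau/8}\beta(p)$. Since $d\ge2^{28}$, we have $k\ln8\le3d^2/8$. Hence $|\alpha(p)|\le e^{-H}\beta(p)$. ■

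The functional $\mathcal B=(\alpha+\beta)/2$ satisfies

$$\mathcal B(1)=1,\qquad\mathcal B(y)=13,\qquad\mathcal B(\|x\|^2)\ge\frac{2^{-16}k}{6d}>83 .\tag{16}$$

Its covariance matrix is diagonal with positive entries.

### 6.2. Coupling the Blocks

Take $N$ blocks $(x_j,y_j)$, where $1\le N\le r$. Let $L$ be the tensor product of $N$ copies of $\mathcal B$, and put

$$T=25N+96r/H .$$

**PROPOSITION 9.** *If each $p_j$ is a finite product of functions $\sigma_a(x_j,y_j)$, and $0\le q\le r$, then*

$$L\Big(\big(T-\sum_jy_j\big)^q\prod_jp_j\Big)\ge0 .$$

*Proof.* Let $\psi(t)=(T-N-24t)^q$, and let $E$ be the shift operator, $E\psi(t)=\psi(t+1)$. The quantity in question equals

$$2^{-N}\Big[\prod_j\big(\alpha(p_j)+\beta(p_j)E\big)\psi\Big](0).$$

By Proposition 8, each operator in the product is a nonnegative combination of the identity and $E-e^{-H}$. It therefore suffices to prove that $[(E-e^{-H})^j\psi](0)\ge0$ for $0\le j\le N$.

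This number is $e^{-Hj}$ times the $j$th forward difference of $e^{Ht}\psi(t)$ at zero. By the mean value theorem for differences, it has the sign of the $j$th derivative of that function at some $\xi\in[0,j]$. By Leibniz's rule, the derivative is a positive multiple of

$$R_{q,j}=\sum_i(-1)^i\binom qi\binom ji\,i!\,w^i,\qquad w=\frac{24}{H(T-N-24\xi)}\le\frac1{4r}.$$

For this fixed $w$, we use the usual induction for matching polynomials (Heilmann and Lieb, 1972). The array $R_{q,j}$ is symmetric, with $R_{q,0}=1$ and

$$R_{q,j}=R_{q,j-1}-qw\,R_{q-1,j-1}.$$

We claim that for $q,j\le r$, each entry is positive and is at least half of each of its existing predecessors $R_{q,j-1}$ and $R_{q-1,j}$. Induct on $q+j$, the cases $q=0$ and $j=0$ being clear. The hypothesis gives $R_{q-1,j-1}\le2R_{q,j-1}$, so

$$R_{q,j}\ge(1-2qw)R_{q,j-1}\ge R_{q,j-1}/2>0 .$$

The other inequality follows by symmetry. ■

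### 6.3. Proofs of Theorem 2 and the Corollary

*Proof of Theorem 2.* Let $\mathcal N$ be a maximal 1-separated subset of the unit sphere of $\mathbb R^k$. It has at most $3^k$ points, and every unit vector has inner product at least $\frac12$ with one of them. Let $J$ be the least integer with $4^J\ge T$. Define $K$ by

$$\sum_jy_j\le T,\qquad\sigma_a(x_j,y_j)\ge0\quad\text{for all } j \text{ and all } a\in\{0\}\cup\{-2^ih:h\in\mathcal N,\ 0\le i\le J\}.$$

This set contains the origin. On it, $0\le y_j\le T$ and $y_j\ge2^i\|x_j\|-4^i$ for $0\le i\le J$. Taking $i=J$ shows that $\|x_j\|<2^{J+2}$. If $\|x_j\|\ge2$, choose $i$ with $2^{i+1}\le\|x_j\|<2^{i+2}$ to obtain $y_j\ge\frac3{16}\|x_j\|^2$. Thus $K$ is a polytope on which $\|x_j\|^2\le6y_j+4$ for every $j$.

The concave function

$$f=\sum_{j=1}^N\big(6y_j+4-\|x_j\|^2\big)$$

is nonconstant on $K$ and takes its values in $[0,6T+4N]$ there. Its constant term has no effect on the gap. By Proposition 9, $L$ is feasible for RLT($r$), and its covariance matrix is positive semidefinite. By (16), $L(f)\le-N$. Hence the relative gap is at least

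$$\frac N{6T+4N}=\frac N{154N+1152\,r/d^2}\ge\frac1{1306}\min\Big\{1,\frac{Nd^2}r\Big\}.\tag{17}$$

It remains to choose the parameters. Put

$$\eta=\min\Big\{n-1,\ \log_3\frac m{n\ln r}\Big\},\qquad d=\lfloor2^{-25}\eta\rfloor,\qquad N=\Big\lfloor\frac n{k+1}\Big\rfloor .$$

If $C_0$ is large enough, then $d\ge2^{28}$, $\eta/2\le k\le\eta$ and $1\le N\le r$. Also $N\ge n/(4k)$, so

$$Nd^2\ge2^{-53}n\eta .$$

Since $T\le26r$ and $r\ge C_0$, we have $J+1\le\ln r$. The number of constraints is therefore at most

$$1+N+N3^k\ln r\le n\,3^k\ln r\le m .$$

Add variables in $[0,1]$ to reach exactly $n$ variables, and let $L$ evaluate them at zero. Add implied bounds on the other variables, and implied constraints to reach exactly $m$. By Proposition 1, $L$ remains feasible. The theorem now follows from (17). ■

*Proof of the Corollary.* We have $\Phi(\rho,M)\le\Phi(n,M)\le\frac52\Psi$ and $\Psi\ge\ln2$. The upper bound therefore follows from Theorem 1(a).

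For the lower bound, put $c_1=c_0/4$ and $r=\lfloor c_1\Psi/\varepsilon\rfloor$. Under the stated assumptions, with $C_1$ large enough, $n\le r\le(n/\varepsilon)^2$. Hence $m/n\ge\ln^2r$, and

$$\frac m{n\ln r}\ge\sqrt{m/n}\ge C_0,\qquad\ln\frac m{n\ln r}\ge\frac13\ln\Big(2+\frac mn\Big).$$

Theorem 2 gives an instance with relative gap at least $c_0\min\{1,\Psi/(3r)\}>\varepsilon$. The gap is nonincreasing in the degree, so $r^*\ge r+1>c_1\Psi/\varepsilon$. ■

## 7. Conclusions

The affine invariance of RLT has a quantitative counterpart. At degree $r$, the gap is at most an absolute constant times $\omega\,\Phi(\rho,M)/r$, whatever the shape of the feasible region. Convexification replaces the rank $\rho$ by the number of negative eigenvalues. For the linear relaxations, the resulting degree $n\min\{n,\ln(2+m/n)\}/\varepsilon$ is optimal up to a constant factor when $n$ is large, $\varepsilon$ is small and $m\ge4n\ln^2(n/\varepsilon)$.

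We have not determined the exact order for smaller $m$, or for RLT$^+(r)$, since Theorem 2 admits the semidefinite constraint but not its products with other constraints. The constants have not been optimized, and those of Theorem 2 make it a purely asymptotic statement. Finally, the results measure the strength of the relaxations. They do not yield a polynomial-time algorithm for general QP, because RLT($r$) has $\binom{M+r}r$ constraints.
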